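# THE SHAPES OF CENTRAL PATHS IN LINEAR PROGRAMMING: A CHARACTERIZATION BASED ON A SELF-REGULAR PROXIMITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which curves can be central paths of linear programs. Any two points of a central path satisfy an identity in the self-regular proximity with kernel $\frac12(t-1/t)^2$. We prove that the corresponding inequality characterizes exactly the limiting shapes of central paths, up to exchanging primal and dual variables. We then prove an exact interpolation theorem. Take at most $n+1$ interior points of a polyhedron with $n$ inequalities, such that consecutive points are a short step apart and the slacks and multipliers decrease up to a factor $\rho$. These points are the projections of centers, at prescribed barrier parameters, of a linear program with two more variables and $O(\rho n)$ inequalities. This size is optimal. As an application, there are problems with three rows, $N$ columns and real data on which any method whose steps stay within proximity $\tau\ge1$ needs $\Omega(\sqrt{N/\tau}\,\log(1/\varepsilon))$ steps of bounded degree, for $1\le\log(1/\varepsilon)\le c\sqrt{N/\tau}$.

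AMS Mathematics Subject Classification: 90C05, 90C51.

Key words and phrases: linear programming, central path, self-regular proximity, interpolation, lower bounds.

## 1. Introduction

Let $A\in\mathbb R^{m\times N}$ have rank $m$, and consider the pair of linear programs

$$(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

Most interior-point methods (IPMs) follow the central path of this pair [15] or, like the infeasible method of Roos [14], the centers of perturbed pairs. Peng *et al.* [10] proposed measuring the distance to the path by self-regular proximities. Liu and Chen [6] brought one of them, studied earlier in [11], into Roos's method:

$$\Phi(v)=\sum_i\phi(v_i),\qquad \phi(t)=\frac12\Big(t-\frac1t\Big)^2. \tag{1}$$

Behind such work lies the hope that central paths have some regularity which a better proximity or direction could exploit. This raises a basic question: which curves are central paths?

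Two necessary conditions are classical. In logarithmic coordinates the path has speed at most $\sqrt N$; see Nesterov and Todd [9]. Its coordinates also decrease up to a factor $O(N)$; see Vavasis and Ye [18]. Both come from the orthogonality of primal and dual displacements. Permenter [12] wrote this orthogonality as a formula for a divergence between two centers. Up to normalization, that divergence is the proximity (1).

In the converse direction, mainly examples are known. Deza *et al.* [4] bent the path along a Klee–Minty cube by repeating inequalities. They obtained an iteration lower bound within a polylogarithmic factor of $\sqrt N$, in a dimension that grows with $N$. Mut and Terlaky [8] obtained $N^{1/2-\epsilon}$ for a predictor-corrector method. Allamigeon *et al.* [1] built paths with exponentially many turns. The algebraic geometry of the path is studied in [3], and its use for drawing in [2]. We know of no general converse to the necessary conditions.

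We prove two converses. Theorem 1 says that, when vanishing fractions of the variables are ignored and primal and dual variables may be exchanged, the inequality for $\Phi$ is the only restriction on a central path. Theorem 2, the main result, is exact and finite. It shows that every sufficiently slow and nearly monotone sequence of up to $n+1$ points, in any polyhedron with $n$ inequalities, is the projection of a central path of linear size. Theorem 3 deduces the worst-case number of steps needed to traverse a neighborhood defined by $\Phi$.

The proof of Theorem 1 uses Rockafellar's potentials for cyclically monotone sets [13], in the spirit of the interpolation theorems for first-order methods [16], and a symmetrization related to Fitzpatrick's [5]. Repeating inequalities is the device of [4]. The new difficulty is in Theorem 2, where the barrier terms of the added inequalities cannot be made negligible and must be balanced exactly.

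We write $e$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. Products, quotients and functions of vectors are componentwise.

## 2. The statement of the results

The pair satisfies the interior-point condition (IPC) if it has a feasible solution with $x,s>0$. Then for each $\mu>0$ there is a unique feasible $(x(\mu),y(\mu),s(\mu))$ with $x(\mu)s(\mu)=\mu e$, called the $\mu$-center [15]. The vector $y(\mu)$ minimizes the barrier function $-b^Ty/\mu-\sum_i\log s_i$. We put

$$d(\mu)=\sqrt{x(\mu)/s(\mu)}$$

and call $d_i$ the *profile* of the $i$th variable. The profiles determine the path, since $x=\sqrt\mu\,d$ and $s=\sqrt\mu/d$. Exchanging $x_i$ and $s_i$ replaces $d_i$ by $1/d_i$.

The first lemma collects the known necessary conditions.

**Lemma 1.** *For $0<\mu'\le\mu$ one has*

$$\Phi\Big(\sqrt{d(\mu)/d(\mu')}\Big)=N\phi\big((\mu/\mu')^{1/4}\big), \tag{2}$$

$$\|\log s(\mu)-\log s(\mu')\|\le\sqrt N\log(\mu/\mu'), \tag{3}$$

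$$\sum_i\Big(\frac{s_i(\mu')}{s_i(\mu)}+\frac{x_i(\mu')}{x_i(\mu)}\Big)\le2N. \tag{4}$$

*Proof.* Orthogonality gives $x(\mu)^Ts(\mu')+x(\mu')^Ts(\mu)=N(\mu+\mu')$. Dividing by $\mu$ gives (4). Dividing by $2\sqrt{\mu\mu'}$ gives (2), because $\phi(\sqrt t)=\frac12(t+1/t)-1$. Finally, the vectors $\mu\dot x/x$ and $\mu\dot s/s$ are orthogonal and sum to $e$. So each has norm at most $\sqrt N$, which gives (3). □

Let $I\subset(0,\infty)$ be a compact interval. Let $f_1,\dots,f_n$ be positive functions on $I$, with weights $\omega_i>0$ such that $\sum_i\omega_i\le1$. We call $(f,\omega)$ *attainable* if for every $\epsilon>0$ there are a pair satisfying the IPC, with some number $N$ of columns, and disjoint index sets $J_1,\dots,J_n$ such that

$$|J_i|\ge(\omega_i-\epsilon)N,\qquad \sup_I|\log d_j-\log f_i|\le\epsilon\quad(j\in J_i).$$

We call it *attainable up to exchange* if each $d_j$ may be replaced by $1/d_j$ in this definition.

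**Theorem 1.** (i) *$(f,\omega)$ is attainable up to exchange if and only if*

$$\sum_i\omega_i\,\phi\Big(\sqrt{f_i(\mu)/f_i(\mu')}\Big)\le\phi\big((\mu/\mu')^{1/4}\big)\qquad\text{for all }\mu,\mu'\in I. \tag{5}$$

(ii) *If $\sum_i\omega_i=1$, then $(f,\omega)$ is attainable if and only if every cycle $\mu_1,\dots,\mu_L,\mu_{L+1}=\mu_1$ in $I$ satisfies*

$$\sum_{k=1}^L\sqrt{\mu_k\mu_{k+1}}\sum_i\omega_i\frac{f_i(\mu_k)}{f_i(\mu_{k+1})}\le\sum_{k=1}^L\mu_k. \tag{6}$$

Theorem 1 gives no bound on $N$. It also cannot see a single variable moving at speed $\sqrt N$, and such variables are what limit a Newton step. The next theorem addresses both points.

**Theorem 2.** *Let $\ell(y):=c-A^Ty\ge0$ be a system of at most $n$ inequalities in $y\in\mathbb R^m$, with $A$ of rank $m$. Let $K\le n$, and let $y^0,\dots,y^K$ be points with $s^k:=\ell(y^k)>0$. Put*

$$\mu_k=\exp(-k/\sqrt n),\qquad x^k=\mu_k/s^k.$$

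*Suppose that, for some $\rho\ge1$,*

$$\|\log s^{k+1}-\log s^k\|\le1\qquad(0\le k<K), \tag{7}$$

$$s^l\le\rho s^k,\quad x^l\le\rho x^k\qquad(0\le k<l\le K). \tag{8}$$

*Then one can add two variables and further inequalities, and choose a linear objective, so that the resulting problem of the form $(D)$ has these properties:*

(a) *it has at most $10^6\rho n$ inequalities, counted with repetitions, and the IPC holds;*

(b) *for every $k$, the $y$-part of its $\mu_k$-center is exactly $y^k$.*

Conditions (7) and (8) are the counterparts of (3) and (4). Section 4.5 shows that the size $O(\rho n)$ and the range $K=O(n)$ are optimal. There is also a version for whole curves.

**Corollary 1.** *Let $\ell$ and $n$ be as in Theorem 2, and let $T\le\sqrt n$. Let $\gamma(\mu)$, $\exp(-T)\le\mu\le1$, be a curve with $\ell(\gamma(\mu))>0$ and*

$$\|\log\ell(\gamma(\mu))-\log\ell(\gamma(\mu'))\|\le\sqrt n\,|\log(\mu/\mu')|.$$

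*Suppose that no entry of $\ell(\gamma(\mu))$ or of $\mu/\ell(\gamma(\mu))$ grows by more than a factor $\rho\ge1$ when $\mu$ decreases. Then for $0<\epsilon\le1$ there is a problem $(D)$ with $m+2$ variables and $O(\rho^2n/\epsilon^2)$ inequalities whose centers have $y$-parts $y(\mu)$ satisfying*

$$\|\log\ell(y(\mu))-\log\ell(\gamma(\mu))\|\le\epsilon\qquad(\exp(-T)\le\mu\le1).$$

In particular, every Lipschitz arc in the interior of a polytope is a uniform limit of projections of central paths with two more variables.

For the last result, write $\Phi(x,s;\mu)=\Phi(\sqrt{xs/\mu})$. A *$\tau$-curve* is a continuous curve of feasible points with $x,s>0$ and $\min_\mu\Phi(x,s;\mu)\le\tau$ throughout. An *arc of degree $D$* is parametrized by polynomials of degree at most $D$, divided by a common positive polynomial of degree at most $D$. A Newton step has degree 1, and a Taylor step of order $D$ has degree $D$.

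**Theorem 3.** *Let $\tau\ge1$.*

(i) *For every integer $n\ge1$ there is a pair satisfying the IPC, with $m=3$ and $N\le10^9\tau n$, that has the following property. Let $\exp(-\sqrt n)\le\varepsilon<1$. If a $\tau$-curve made of finitely many arcs starts at the 1-center and ends with $x^Ts\le N\varepsilon$, then the degrees of its arcs sum to at least $\lfloor\sqrt n\log(1/\varepsilon)\rfloor$.*

(ii) *For every pair satisfying the IPC with $N\ge\tau$, and every $0<\varepsilon<1$, there is such a $\tau$-curve made of $\lceil\frac12\sqrt{N/\tau}\log(1/\varepsilon)\rceil$ line segments.*

## 3. Analysis of the limiting shapes

This section proves Theorem 1.

**3.1. Necessity.** In (2), discard the nonnegative terms whose indices lie outside the sets $J_i$. Then divide by $N$ and let $\epsilon\to0$. Since $\phi(t)=\phi(1/t)$, we obtain (5).

For a cycle of centers, the numbers

$$x(\mu_k)^T\big(s(\mu_{k+1})-s(\mu_k)\big)=-b^T\big(y(\mu_{k+1})-y(\mu_k)\big)$$

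sum to zero. Hence $\sum_kx(\mu_k)^Ts(\mu_{k+1})=N\sum_k\mu_k$, and the same limit gives (6).

**3.2. Sufficiency in (ii).** Cycles of length two give (5). Fix a finite set $\{\mu_0,\dots,\mu_K\}\subset I$ and put

$$X^k=\sqrt{\mu_k}\,f(\mu_k),\qquad S^k=\sqrt{\mu_k}/f(\mu_k),\qquad \langle X,S\rangle=\sum_i\omega_iX_iS_i.$$

In the complete digraph on $\{0,\dots,K\}$, give the arc $j\to k$ the weight $\langle X^j,S^k-S^j\rangle$. By (6), no cycle has positive weight. So the largest weight $z_k$ of a walk from $0$ to $k$ is finite, and

$$z_k\ge z_j+\langle X^j,S^k-S^j\rangle\qquad\text{for all }j,k. \tag{9}$$

For a large integer $M$, minimize $Mz$ over $(S,z)\in\mathbb R^{n+1}$ subject to

$$\sigma_j:=z-z_j-\langle X^j,S-S^j\rangle\ge0\qquad(0\le j\le K)$$

and to $S_i\ge0$, where the latter inequality is written $M_i=\lceil M\omega_i\rceil$ times. This problem is strictly feasible. Its dual is strictly feasible too: give each $\sigma_j$ the multiplier $M/(K+1)$, and use $X^j>0$ to choose the remaining multipliers.

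Let $(S,z)$ be its $\mu_k$-center, and put $\lambda_j=\mu_k/(M\sigma_j)$ and $\omega_i'=M_i/M$. Stationarity of the barrier function says that

$$\sum_j\lambda_j=1,\qquad \omega_i\sum_j\lambda_jX_i^j=\mu_k\omega_i'/S_i.$$

By (9) and $\sigma_k>0$ we have $\sigma_j\ge\langle X^k-X^j,S-S^k\rangle$. Multiply by $\lambda_j/\mu_k$ and sum over $j$. With $a_i=S_i/S_i^k$, this gives

$$\frac{K+1}M\ge\sum_i\Big(\omega_ia_i+\frac{\omega_i'}{a_i}-\omega_i-\omega_i'\Big)
=\sum_i\Big(\sqrt{\omega_ia_i}-\sqrt{\omega_i'/a_i}\Big)^2-\sum_i\Big(\sqrt{\omega_i}-\sqrt{\omega_i'}\Big)^2.$$

As $M\to\infty$ we have $\omega_i'\to\omega_i$, and hence $a_i\to1$.

Let $J_i$ consist of the copies of $S_i\ge0$. Then $|J_i|/N\to\omega_i$, and the common profile $g_i$ of these copies tends to $f_i$ at every $\mu_k$. For large $M$, (2) gives

$$\phi\Big(\sqrt{g_i(\mu)/g_i(\mu')}\Big)\le\frac2{\omega_i}\,\phi\big((\mu/\mu')^{1/4}\big).$$

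By (5) the same bound holds for $f_i$. Thus $\log g_i$ and $\log f_i$ have a common modulus of continuity that does not depend on the finite set. Choosing first this set dense enough, and then $M$ large, proves attainability.

**3.3. Sufficiency in (i).** If $\sum_i\omega_i<1$, add the constant function $1$ with the missing weight. This preserves (5). Now replace each $(f_i,\omega_i)$ by $(f_i,\omega_i/2)$ and $(1/f_i,\omega_i/2)$. By (5), the $k$th term on the left of (6) for the new family is at most $(\mu_k+\mu_{k+1})/2$. So (6) holds, and part (ii) applies. □

## 4. Analysis of the interpolation

We now prove Theorem 2. One added variable, $p$, will equal $\sqrt{\mu_k}$ at the $k$th center. The other, $z$, is the objective. For each $k$ we add an inequality that is nearly active at the $k$th center and holds it in place. Every such inequality also acts on all the other centers, so we determine their coefficients together, by a fixed point argument.

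**4.1. Preliminary estimates.** Put

$$\theta=\frac1{\sqrt n},\qquad p_k=\sqrt{\mu_k},\qquad \mu_{jk}=\max\{\mu_j,\mu_k\},\qquad \delta_{jk}=\min\{|j-k|,\sqrt n\}.$$

For any sequence $u$ write $\Delta u^k=u^{k+1}-u^k$ and $\bar u^k=\frac12(u^k+u^{k+1})$. Since $K\le n$ and $1-\exp(-\theta)\ge\theta/2$,

$$\sum_{j\ne k}\delta_{jk}^{-2}\le5,\qquad\quad \sum_{i=j}^{k-1}\mu_i\le2\mu_j\delta_{jk}\quad(j<k). \tag{10}$$

From $|p_j-p_k|=\sqrt{\mu_{jk}}\,(1-\exp(-\theta|j-k|/2))$ we get

$$\tfrac13\theta\delta_{jk}\sqrt{\mu_{jk}}\le|p_j-p_k|\le\theta\delta_{jk}\sqrt{\mu_{jk}},\qquad |\Delta p_k|\le\tfrac12\theta p_k. \tag{11}$$

Let $u=\log(s^{k+1}/s^k)$. Then $\Delta s^k/s^k=\exp(u)-e$ and $s^k\Delta x^k=\mu_k(\exp(-u-\theta e)-e)$. We have $\|u\|\le1$, $\|\theta e\|\le1$, and $|\exp(a)-1|\le2|a|$ for $a\le1$. Therefore

$$\|\Delta s^k/s^k\|\le2,\qquad \|s^k\Delta x^k\|\le4\mu_k. \tag{12}$$

The two inequalities in (8) combine to

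$$s^k\le\rho\,\frac{\mu_{jk}}{\mu_j}\,s^j\qquad\text{for all }j,k. \tag{13}$$

Finally,

$$\|(s^k-s^i)/s^i\|\le2\rho\,\delta_{ik}\qquad(i\le k). \tag{14}$$

For $k-i\le\sqrt n$ this follows by adding increments, using (8) and (12). For $k-i>\sqrt n$ it holds because each entry has absolute value at most $\rho$.

**4.2. The added inequalities.** Put $h=\lceil13500\rho\rceil$ and $N_0=72hn$. Let $\mathcal K$ be the set of sequences $(\xi^k,\pi_k)_{k=0}^K$, with $\xi^k$ a vector of the same length as $s^k$ and $\pi_k$ real, such that

$$\|s^k\xi^k\|\le2\sqrt n\,\mu_k,\qquad \|s^k\Delta\xi^k\|\le8\mu_k,\qquad \frac12\le\frac{\Delta\pi_k}{\Delta p_k}\le\frac32,\qquad |\pi_0-1|\le1. \tag{15}$$

This set is compact and convex. By (12) it contains $(x^k,p_k)_k$. Fix an element of $\mathcal K$.

**Lemma 2.** *For all $j,k$ one has $\|s^k(\xi^j-\xi^k)\|\le8\rho\,\mu_{jk}\delta_{jk}$.*

*Proof.* By (13) and (15), each increment between $j$ and $k$ satisfies $\|s^k\Delta\xi^i\|\le8\rho\mu_{ik}\le8\rho\mu_{jk}$. This settles the case $|j-k|\le\sqrt n$. In the other case use $\|s^k\xi^j\|+\|s^k\xi^k\|\le4\rho\sqrt n\,\mu_{jk}$. □

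Write $\Xi^k=(\xi^k,N_0\pi_k)$ and $S^k=(s^k,p_k)$. Define

$$\beta_0=0,\qquad \beta_{k+1}=\beta_k+(\bar\Xi^k)^T\Delta S^k.$$

Our problem, in the variables $(y,p,z)$, is

$$\begin{array}{ll}\min& z\\ \text{s.t.}&\ell(y)\ge0,\\ &p\ge0\quad(\text{written }N_0\text{ times}),\\ &z-\beta_j-(\Xi^j)^T\big((\ell(y),p)-S^j\big)\ge0\quad(0\le j\le K).\end{array} \tag{16}$$

Its constraint matrix has rank $m+2$, and it has at most $(72h+3)n\le10^6\rho n$ inequalities. At the point $(y^k,p_k,\beta_k)$, the $j$th inequality of the last group has slack

$$\Omega_{jk}=\beta_k-\beta_j-(\Xi^j)^T(S^k-S^j).$$

Note that $\Omega_{jj}=0$ and

$$\Omega_{j,k+1}-\Omega_{jk}=(\bar\Xi^k-\Xi^j)^T\Delta S^k. \tag{17}$$

**Lemma 3.** *Let $j\ne k$. Then $\Omega_{jk}\ge h\mu_{jk}\delta_{jk}^2$. If $k<K$, then also*

$$|\Omega_{j,k+1}-\Omega_{jk}|\le(72h+24\rho)\,\mu_{jk}\delta_{jk}.$$

*Proof.* We split each inner product into its $s$-part and its $p$-part. By Lemma 2, (12) and (15),

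$$|(\bar\xi^k-\xi^j)^T\Delta s^k|\le2\,(8\rho\mu_{jk}\delta_{jk}+4\mu_k)\le24\rho\,\mu_{jk}\delta_{jk}. \tag{18}$$

By (11) and (15),

$$N_0|\bar\pi_k-\pi_j|\,|\Delta p_k|\le\tfrac32N_0\big(|p_j-p_k|+\tfrac12|\Delta p_k|\big)|\Delta p_k|\le72h\,\mu_{jk}\delta_{jk}.$$

With (17), this proves the second assertion.

For the first assertion, summing (17) gives

$$\Omega_{jk}=\sum_{l=k}^{j-1}(\Xi^j-\bar\Xi^l)^T\Delta S^l\quad(k<j),\qquad\quad
\Omega_{jk}=\sum_{i=j}^{k-1}(\Delta\Xi^i)^T(S^k-\bar S^i)\quad(k>j),$$

where the second formula uses summation by parts.

In both cases the $p$-part is $N_0$ times a sum of products $\Delta\pi_i\Delta p_l$ over a triangle of indices, with weight $\frac12$ on the diagonal. The same sum of the products $\Delta p_i\Delta p_l$ equals $\frac12(p_j-p_k)^2$. By (15) and (11), the $p$-part is therefore at least

$$\tfrac14N_0(p_j-p_k)^2\ge2h\,\mu_{jk}\delta_{jk}^2.$$

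If $k<j$, then (18) and (10) bound the absolute value of the $s$-part by

$$24\rho\,\delta_{jk}\sum_{l=k}^{j-1}\mu_l\le48\rho\,\mu_{jk}\delta_{jk}^2.$$

If $k>j$, then (12) and (14) give $\|(s^k-\bar s^i)/s^i\|\le3\rho\delta_{jk}$ for $j\le i<k$. By (15) and (10), the absolute value of the $s$-part is then at most

$$3\rho\,\delta_{jk}\sum_{i=j}^{k-1}8\mu_i\le48\rho\,\mu_{jk}\delta_{jk}^2.$$

Since $48\rho\le h$, the first assertion follows. □

**4.3. Bounds for the multipliers.** Let $\eta_k$ be the positive solution of

$$\sum_{j=0}^K\frac{\mu_k}{\eta+\Omega_{jk}}=1.$$

The left side is strictly decreasing in $\eta>0$. It is at least $1$ at $\eta=\mu_k$. By Lemma 3 and (10), it is at most $\frac12+5/h<1$ at $\eta=2\mu_k$. So $\eta_k$ is unique, lies in $[\mu_k,2\mu_k]$, and depends continuously on the element of $\mathcal K$.

Put $\sigma_j^k=\eta_k+\Omega_{jk}$ and $\lambda_j^k=\mu_k/\sigma_j^k$. Then

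$$\sum_j\lambda_j^k=1,\qquad 0<\lambda_j^k\le\frac{\mu_k}{h\mu_{jk}\delta_{jk}^2}\quad(j\ne k),\qquad \lambda_k^k\ge1-\frac5h. \tag{19}$$

The next lemma shows that differences of multipliers decay one power faster than the multipliers themselves. This is what keeps the size of (16) linear in $n$.

**Lemma 4.** *For $k<K$ and $j\ne k$, let $E_j^k=\lambda_j^{k+1}-\lambda_j^k$ if $j\ne k+1$, and let $E_{k+1}^k=\lambda_{k+1}^{k+1}-\lambda_{k+1}^k-1$. Then*

$$|E_j^k|\le\frac{300\,\mu_k}{h\mu_{jk}\delta_{jk}^3}.$$

*Proof.* For $j=k+1$, (19) gives $|E_j^k|\le6/h$, which suffices. For the other $j$,

$$E_j^k=\lambda_j^{k+1}\,\frac{\sigma_j^k-\sigma_j^{k+1}}{\sigma_j^k}+\lambda_j^k\,\frac{\mu_{k+1}-\mu_k}{\mu_k}.$$

The last quotient has absolute value at most $\theta\le1/\delta_{jk}$. Lemma 3 and $|\eta_k-\eta_{k+1}|\le2\mu_k$ give

$$\frac{|\sigma_j^k-\sigma_j^{k+1}|}{\sigma_j^k}\le\frac{72h+24\rho+2}{h\,\delta_{jk}}\le\frac{73}{\delta_{jk}}.$$

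Moreover $\delta_{j,k+1}\ge\delta_{jk}/2$ and $\mu_{k+1}/\mu_{j,k+1}\le\mu_k/\mu_{jk}$. Hence (19) gives $\lambda_j^{k+1}\le4\mu_k/(h\mu_{jk}\delta_{jk}^2)$. The lemma follows because $4\cdot73+1\le300$. □

**4.4. Proof of Theorem 2.** Define a continuous map on $\mathcal K$ by

$$\hat\xi^k=x^k-\sum_j\lambda_j^k(\xi^j-\xi^k),\qquad \hat\pi_k=p_k-\sum_j\lambda_j^k(\pi_j-\pi_k).$$

We check that its values satisfy (15). By Lemma 2, (19), (10) and $\delta_{jk}\le\sqrt n$,

$$\|s^k\hat\xi^k\|\le\sqrt n\,\mu_k+\frac{8\rho\mu_k}h\sum_{j\ne k}\frac1{\delta_{jk}}\le\Big(1+\frac{40\rho}h\Big)\sqrt n\,\mu_k\le2\sqrt n\,\mu_k.$$

Since $|\pi_j-\pi_0|\le\frac32$, we also have $|\hat\pi_0-1|\le\frac32\cdot\frac5h\le1$.

Both $\lambda^k$ and $\lambda^{k+1}$ sum to one, so

$$\Delta\hat\xi^k=\Delta x^k-\sum_{j\ne k}E_j^k(\xi^j-\xi^k),\qquad \Delta\hat\pi_k=\Delta p_k-\sum_{j\ne k}E_j^k(\pi_j-\pi_k).$$

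Lemmas 2 and 4, with (10) and (12), give

$$\|s^k\Delta\hat\xi^k\|\le4\mu_k+\frac{2400\rho\mu_k}h\sum_{j\ne k}\delta_{jk}^{-2}\le\Big(4+\frac{12000\rho}h\Big)\mu_k\le8\mu_k.$$

Finally, use $|\pi_j-\pi_k|\le\frac32|p_j-p_k|$, Lemma 4, (11) and $\mu_k/\sqrt{\mu_{jk}}\le p_k$ to obtain

$$|\Delta\hat\pi_k-\Delta p_k|\le\frac{450\,\theta p_k}h\sum_{j\ne k}\delta_{jk}^{-2}\le\frac{2250\,\theta p_k}h\le\frac{\theta p_k}6\le\frac12|\Delta p_k|.$$

So the map sends $\mathcal K$ into itself, and Brouwer's theorem provides a fixed point. At a fixed point,

$$\sum_j\lambda_j^k\xi^j=x^k,\qquad \sum_j\lambda_j^k\pi_j=p_k\qquad(0\le k\le K). \tag{20}$$

Consider (16) with these coefficients. The point $(y^k,p_k,\beta_k+\eta_k)$ is strictly feasible, and its slacks in the last group are the $\sigma_j^k$. At this point, $\mu_k$ times the gradient of the barrier function with parameter $\mu_k$ has the components

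$$A\Big(x^k-\sum_j\lambda_j^k\xi^j\Big),\qquad N_0\Big(\sum_j\lambda_j^k\pi_j-\frac{\mu_k}{p_k}\Big),\qquad 1-\sum_j\lambda_j^k.$$

They vanish by (19) and (20). Hence the numbers $\mu_k/\text{slack}$ form a positive feasible solution of the dual of (16). So the IPC holds, and the point is the $\mu_k$-center. □

**4.5. Curves and sharpness.**

*Proof of Corollary 1.* Repeat each given inequality $M=\lceil1001^2\rho/\epsilon^2\rceil$ times. Apply Theorem 2, with $Mn$ in place of $n$, to the points $\gamma(\mu_k)$, where $\mu_k=\exp(-k/\sqrt{Mn})$ and $0\le k\le T\sqrt{Mn}$. Its hypotheses hold, and it gives a problem with $N\le10^6\rho Mn$ inequalities.

Every $\mu$ in the interval satisfies $|\log(\mu/\mu_k)|\le1/\sqrt{Mn}$ for some $k$. Between $\mu_k$ and $\mu$, the vector $\log\ell(\gamma(\cdot))$ moves by at most $1/\sqrt M$. Each given inequality occurs $M$ times, so by (3) the vector $\log\ell(y(\cdot))$ moves by at most $\sqrt{N/M}/\sqrt{Mn}\le1000\sqrt{\rho/M}$. The two vectors agree at $\mu_k$, so at $\mu$ they differ by at most $\epsilon$. □

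The size in Theorem 2 is optimal up to a constant factor whenever $\log\rho\le\sqrt n$. Take $m=1$, take $n$ copies of $y\ge0$, and let $y^k=\min\{\exp(k\theta),\rho\}$ for $0\le k\le n$. Then (7) and (8) hold. All $n$ slacks grow by the factor $\rho$, so (4) forces $N\ge\rho n/2$.

The range of $K$ is also optimal up to a constant factor. A problem with $m+2$ variables and $N$ inequalities has fewer than $(N+1)(m+3)$ data entries, and its $\mu_k$-centers are semialgebraic functions of them. The sequences satisfying (7) and (8) with $\rho=2$ include a neighborhood of a constant sequence, of dimension $(K+1)m$. Realizing all of them requires $K+1<4(N+1)$.

## 5. Iteration bound

*Proof of Theorem 3(i).* Apply Theorem 2 to the single inequality $y\ge0$, with $K=n$ and $\rho=2$, taking $y^k=1$ for even $k$ and $y^k=2$ for odd $k$. Repeat every inequality of the resulting problem $M=\lceil400\tau\rceil$ times, and multiply the objective by $M$. This leaves the centers in the three variables unchanged, and $N\le10^9\tau n$. Let $s_1$ be the slack of $y\ge0$.

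Let $(x,s)$ be feasible with $\Phi(x,s;\mu)\le\tau$. Put $g=x/x(\mu)$, $r=s/s(\mu)$ and $v=\sqrt{gr}$. Orthogonality says that $(g-e)^T(r-e)=0$, and therefore

$$\|\sqrt g-\sqrt r\|^2=\|v-e\|^2\le2\Phi(v)\le2\tau.$$

So some copy $j$ of $y\ge0$ satisfies

$$(\sqrt{g_j}-\sqrt{r_j})^2+(v_j-1)^2\le4\tau/M\le0.01.$$

For this copy $|r_j-1|\le0.1+0.1\sqrt{r_j}$, whence $0.81\le r_j\le1.21$. All copies have the same slack. Thus, when $\mu=\mu_k$, we have $s_1\le1.21$ for even $k$ and $s_1\ge1.62$ for odd $k$.

The proximity $\Phi(x,s;\mu)$ is minimized at

$$\mu^*=\Big(\frac{x^Ts}{\sum_i(x_is_i)^{-1}}\Big)^{1/2}\le\frac{x^Ts}N.$$

Along the curve, $\mu^*$ moves continuously from $1$ to at most $\varepsilon$. Its first visits to $\mu_0,\dots,\mu_L$, where $L=\lfloor\sqrt n\log(1/\varepsilon)\rfloor\le n$, occur in this order.

Between two consecutive visits, take the first moment at which $s_1=\frac32$. The arc arriving at this moment does not have $s_1\equiv\frac32$. On such an arc of degree $D$, the equation $s_1=\frac32$ has at most $D$ solutions. Hence the degrees sum to at least $L$. □

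*Proof of Theorem 3(ii).* Put $t=\sqrt{\tau/N}\le1$ and $\mu'=\mu\exp(-2t)$. Consider the point with parameter $a\in[0,1]$ on the segment from the $\mu$-center to the $\mu'$-center. With $\bar\mu=((1-a)\sqrt\mu+a\sqrt{\mu'})^2$, expansion gives

$$x_is_i=\bar\mu+2a(1-a)\sqrt{\mu\mu'}\;\phi\Big(\sqrt{d_i(\mu)/d_i(\mu')}\Big).$$

We have $\bar\mu\ge4a(1-a)\sqrt{\mu\mu'}$, and $\phi(v)\le\frac12(v^2-1)$ for $v\ge1$. By (2),

$$\Phi(x,s;\bar\mu)\le\tfrac14N(\cosh t-1)\le\tau.$$

Joining such segments proves the claim. □

For example, the steps of the predictor-corrector method of Mizuno *et al.* [7] stay in the region $\|xs/\mu-e\|\le\frac12$, where $\Phi\le\frac14$. In the stated range of $\varepsilon$, its bound $O(\sqrt N\log(1/\varepsilon))$ is therefore tight up to a constant, already for $m=3$. Steps of any fixed higher order in that region cannot improve it. For $\tau$ of order $N$ the theorem gives no power of $N$, so it does not supersede the $\Omega(N^{1/3})$ bound of Todd and Ye [17] for long-step methods.

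The results carry over to the infeasible setting of [6, 14]. There one starts at $x^0=s^0=\zeta e$, $y^0=0$, assuming $\|x^*+s^*\|_\infty\le\zeta$ for some optimal solution. The iterates are feasible for the perturbed pair $(P_\nu),(D_\nu)$, whose data are $(1-\nu)b+\nu Ax^0$ and $(1-\nu)c+\nu s^0$, with $0\le\nu\le1$.

**Lemma 5.** *Let $(P),(D)$ satisfy the IPC. Scale the columns and translate $y$ so that the 1-center is $(e,0,e)$. Then the pair with data $(A,b/N,c/N)$ satisfies the above assumption with $\zeta=1$. A point $(x,y,s)$ is feasible for its perturbed pair at $\nu$ if and only if $(x,y,s)/\alpha$ is feasible for $(P),(D)$, where $\alpha=\nu+(1-\nu)/N$.*

*Proof.* We have $b=Ae$ and $c=e$, so the perturbed data are $\alpha b$ and $\alpha c$. An optimal solution of $(P),(D)$ satisfies $(x^*-e)^T(s^*-e)=0$, that is, $e^T(x^*+s^*)=N$. Dividing it by $N$ gives the required optimal solution. □

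The infeasible path thus has profile $d(\nu/\alpha^2)$. As $\nu\to0$ it runs through every profile value $d(\mu)$ with $0<\mu\le1$, so all the shapes of Theorem 2 occur on it. Division by $\alpha$ preserves $\min_\mu\Phi$. It maps an arc of degree $D$ in $(x,y,s,\nu)$ to an arc of degree $D$, and it multiplies $x^Ts$ by at most $N^2$. Hence the lower bound of Theorem 3(i) also holds for infeasible curves that stay within proximity $\tau$ and end with $x^Ts\le\varepsilon/N$.

## 6. Concluding remarks

The proximity (1) has a distinguished role among self-regular proximities: in the sense of Theorem 1, it describes central paths completely. Theorem 2 shows that nearly monotone coordinates, sampled at short steps, can move in any way that the speed bound allows, up to a constant factor. A faster worst-case method cannot rely on any further regularity of these sampled coordinates.

The proof of Theorem 2 also applies when $\ell(y)\succeq0$ is a linear matrix inequality of order at most $n$. One reads (8) in the semidefinite order and (7) as $\|\log((s^k)^{-1/2}s^{k+1}(s^k)^{-1/2})\|_F\le1$. The norms $\|s\xi\|$ and $\|u/s\|$ become $\|s^{1/2}\xi s^{1/2}\|_F$ and $\|s^{-1/2}us^{-1/2}\|_F$, which have the same monotonicity in $s$. The added constraints remain linear.

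Our problems have repeated inequalities and real coefficients, and we have not bounded the bit size of rational approximations. We also leave open whether size $O(n)$ is possible when (8) is replaced by the inequality form of (2) alone.
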